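\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{problem}[theo]{Problem}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sclr}[1]{\langle#1\rangle}
\newcommand{\prox}[1]{\mathrm{Prox}_{#1}}
\newcommand{\ddt}{\,\mathrm{d}t}
\newcommand{\DRS}{\mathrm{DRS}}
\newcommand{\uinit}{u_{\mathrm{init}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

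\title{A short convergence proof for Douglas-Rachford splitting\\ in nonconvex optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Caffier, Malisani and Pfeiffer have shown that an adaptive Douglas-Rachford algorithm, applied to a nonconvex control-affine problem, has strong cluster points and that all of them are stationary. We give a short, self-contained proof of this theorem. The cost is the sum of a strongly convex functional and of a functional with compact gradient, so that a vanishing residual already forces the iterates to be relatively compact. No time regularity of the iterates and no truncation of the cost are needed. The proof covers every bounded initial control and shows that weak cluster points are strong.
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this note is the main theorem of Caffier, Malisani and Pfeiffer \cite[Thm.~4.9]{CMP} on the Douglas-Rachford Splitting (DRS) method for nonconvex optimal control. Our aim is to prove it in full, by a shorter route and from textbook facts only.

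After fixing notation, we state the control problem in Subsection~\ref{subsec:problem}. Subsection~\ref{subsec:review} recalls the method and the existing proof, and Subsection~\ref{subsec:contrib} explains what we do differently.

\subsection{Notations}

\paragraph*{Lebesgue spaces}
We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm. The symbols $\sclr{\cdot,\cdot}$ and $\norm{\cdot}$ refer to $L^2$, and $\norm{\cdot}_\infty$ is the essential supremum norm. Controls belong to $\HH:=L^2(0,T;\R^m)$.

\paragraph*{Convexity}
Let $F\colon\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous (lsc). We use three standard facts \cite{BC}: $F$ is weakly lsc; the graph of its subdifferential $\partial F$ is closed; and, if $F-\frac\alpha2\norm{\cdot}^2$ is convex for some $\alpha>0$, the strong monotonicity of $\partial F$ gives
\begin{equation}
\label{eq:strong}
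\alpha\norm{w-w'}\le\norm{\eta-\eta'}
\qquad\text{whenever }\eta\in\partial F(w),\ \eta'\in\partial F(w').
\end{equation}

\paragraph*{Stationarity and proximal operator}
Let $\varphi\colon\HH\to\R\cup\{+\infty\}$. A point $w\in\dom\varphi$ is \emph{stationary}, written $0\in\hat\partial\varphi(w)$, if $\varphi(y)\ge\varphi(w)+o(\norm{y-w})$ as $y\to w$. For $\gamma>0$ we set
\[
\prox{\gamma\varphi}(u):=\argmin_{y\in\HH}\Big\{\varphi(y)+\frac1{2\gamma}\norm{y-u}^2\Big\}.
\]

\subsection{The optimal control problem}
\label{subsec:problem}

Fix times $0=\tau_0<\dots<\tau_J=T$ and an initial state $x_0\in\R^n$.

\begin{problem}
\label{pb:oc}
Minimize $\phi:=\phi_1+\phi_2$ over $\HH$, where
\[
\phi_1(u)=\int_0^T\big(\ell_0(u(t))+\ell_1(x[u](t))\big)\ddt+g(x[u](T)),
\qquad
\phi_2(u)=\sum_{j=0}^{J-1}\int_{\tau_j}^{\tau_{j+1}}\psi_j(u(t))\ddt,
\]
and where $x[u]$ solves $\dot x=f(u,x):=f_0(x)+f_1(x)u$, $x(0)=x_0$.
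\end{problem}

Throughout, we work under the hypotheses of \cite[Subsec.~4.1]{CMP}.

\begin{assump}
\label{ass}
\begin{enumerate}
\item The maps $\ell_0\colon\R^m\to\R$, $\ell_1,g\colon\R^n\to\R$, $f_0\colon\R^n\to\R^n$ and $f_1\colon\R^n\to\R^{n\times m}$ have locally Lipschitz derivatives.
\item The function $\ell_0-\frac\alpha2|\cdot|^2$ is convex for some $\alpha>0$, and $\ell_1$, $g$ are bounded below.
\item For some $K>0$ and all $x\in\R^n$, $|f_0(x)|+|f_1(x)|\le K(1+|x|)$.
\item Each $\psi_j\colon\R^m\to\R\cup\{+\infty\}$ is proper, convex and lsc, and for some $R>0$ all their domains lie in $\{|\cdot|\le R\}$.
\end{enumerate}
\end{assump}

Stochastic control on a finite scenario tree is a special case: one stacks the controls of all scenarios and lets the $\psi_j$ encode the control and non-anticipativity constraints \cite[Sec.~5]{CMP}. Splitting $\phi_1$ from $\phi_2$ then decouples the scenarios, as in progressive hedging \cite{RW}.

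\subsection{The splitting method and earlier work}
\label{subsec:review}

One DRS step from $u\in\HH$, with stepsize $\gamma>0$, reads
\begin{equation}
\label{eq:drs}
v\in\prox{\gamma\phi_1}(u),\qquad w=\prox{\gamma\phi_2}(2v-u),\qquad u^+=u+w-v.
\end{equation}
The scheme goes back to \cite{DR}, and its convex theory to \cite{LM}.

\paragraph*{Nonconvex problems}
In finite dimension and for a globally Lipschitz $\nabla\phi_1$, Li and Pong \cite{LP} and Themelis and Patrinos \cite{TP} proved that cluster points are stationary when $\gamma$ is small. They use the decrease of a merit function, the Douglas-Rachford envelope of \cite{PSB}, and \cite{TP} also provides an adaptive stepsize rule. Atenas and Solodov \cite{AS} dispense with smoothness, in finite dimension, for vanishing stepsizes and iterates assumed to be bounded.

For Problem~\ref{pb:oc}, the only proof known to us is that of \cite{CMP}. It has three stages. The theory of \cite{TP} is carried over to Hilbert spaces. Next, $\phi_1$ is truncated into a globally smooth function which retains the relevant proximal points. Finally, a contraction property of the reflected proximal operator of $\ell_0$ is used to propagate a piecewise $1/2$-H\"older modulus and a uniform bound along the iterations, so that the Arzel\`a-Ascoli theorem applies to the iterates.

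\paragraph*{Compactness from approximate stationarity}
Inverting a strongly monotone operator against a compact one is the classical way to verify the Palais-Smale condition; see \cite{Sz} for that condition for sums of a smooth and a convex functional. In optimal control, Natemeyer and Wachsmuth \cite{NW} and Wachsmuth \cite{W} use a completely continuous gradient in this manner to obtain strongly convergent subsequences of proximal gradient iterates. We borrow this idea.

\subsection{Contributions and main result}
\label{subsec:contrib}

Our main result, Theorem~\ref{thm:main}, contains \cite[Thm.~4.9]{CMP}. The proof is simpler in two respects.
\begin{enumerate}
\item The H\"older analysis of the iterates is replaced by one application of \eqref{eq:strong}, to a decomposition of $\phi$ other than the one used by the algorithm. Existence and stationarity of cluster points come out of the same few lines.
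\item The truncation and the theory of \cite{TP} are replaced by an invariant set (Lemma~\ref{lem:inv}) and a direct check of the stepsize tests on that set (Lemma~\ref{lem:tests}). We never need $\prox{\gamma\phi_1}$ to be single-valued or continuous.
\end{enumerate}
The argument also gives a little more. The initial control only has to be bounded. Weak cluster points are strong, hence stationary, which answers the question of \cite[Rem.~2.9(3)]{CMP} for Problem~\ref{pb:oc}. Lastly, we use only the local Lipschitz continuity of $\nabla\ell_0$. This is the stated hypothesis of \cite{CMP}, but the proofs of Lemmas~4.2 and~4.6 there rely on a global constant. The distinction matters for $\ell_0=|\cdot|^2+|\cdot|^4$, where $\phi_1$ takes the value $+\infty$ on $\HH$.

\subsection{Organization of the paper}

Section~\ref{sec:basic} collects elementary facts on the cost and on a single DRS step. Section~\ref{sec:algo} states the algorithm and shows that its residual vanishes. Section~\ref{sec:main} proves the theorem. The Gronwall estimates are in the Appendix.

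\section{Basic properties of the problem}
\label{sec:basic}

The two lemmas of this section are standard and have counterparts in \cite[Lemmas~2.1, 2.3, 4.1 and~4.2]{CMP}. We prove both.

\subsection{A second decomposition of the cost}

Set
\[
F_0(u):=\int_0^T\ell_0(u(t))\ddt,\qquad
G(u):=\int_0^T\ell_1(x[u](t))\ddt+g(x[u](T)),\qquad
F:=F_0+\phi_2,
\]
so that $\phi_1=F_0+G$ and $\phi=F+G$. The integrands $\ell_0$ and $\psi_j$ are convex, lsc and bounded below. By Fatou's lemma, the same holds for $F_0$ and $\phi_2$. Both are finite at a suitable piecewise constant control. Thus $F$ is proper, lsc and satisfies \eqref{eq:strong}, and $\phi_1$ and $\phi$ are bounded below. Note also that $\norm{w}_\infty\le R$ for all $w\in\dom\phi_2$.

\begin{lemm}
\label{lem:G}
The function $G$ is well defined and Fr\'echet differentiable on $\HH$. On each bounded subset of $\HH$, the map $\nabla G$ is Lipschitz continuous and takes its values in a compact subset of $C([0,T];\R^m)$, hence in a set which is bounded in $L^\infty$ and compact in $\HH$.
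\end{lemm}

\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

Although $F_0$ need not be differentiable on $\HH$, we use the notation
\[
\nabla\phi_1(y):=\nabla\ell_0(y(\cdot))+\nabla G(y).
\]
Suppose that $\phi_1(y)<\infty$, that $h\in L^\infty$, and that $y$ is bounded on $\{h\ne0\}$. Then dominated convergence gives
\begin{equation}
\label{eq:dir}
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\phi_1(y+sh)=\int_0^T\nabla\phi_1(y)\cdot h\ddt.
\end{equation}

\subsection{Proximal points and the envelope}

\begin{lemm}
\label{lem:prox}
Let $u\in\HH$ and $\gamma>0$. The set $\prox{\gamma\phi_1}(u)$ is non-empty, and each of its elements $v$ satisfies:
\begin{enumerate}
\item[(i)] $u=v+\gamma\nabla\phi_1(v)$;
\item[(ii)] $\norm{v'-u}\le\norm{v-u}$ for all $\gamma'\in(0,\gamma)$ and $v'\in\prox{\gamma'\phi_1}(u)$.
\end{enumerate}
\end{lemm}

\begin{proof}
If $y_i\rightharpoonup y$, the mean value theorem gives $G(y_i)-G(y)=\sclr{\nabla G(\xi_i),y_i-y}$ with $(\xi_i)$ bounded. This tends to $0$, because $\nabla G(\xi_i)$ stays in a compact set. Hence the proper coercive function $\phi_1+\frac1{2\gamma}\norm{\cdot-u}^2$ is weakly sequentially lsc, and it attains its minimum.

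By \eqref{eq:dir}, $\int_0^T(\gamma\nabla\phi_1(v)+v-u)\cdot h\ddt=0$ for every $r>0$ and every $h\in L^\infty$ vanishing outside $\{|v|\le r\}$. This proves (i). For (ii), test the minimality of $v$ against $v'$, that of $v'$ against $v$, and add:
$(\frac1{\gamma'}-\frac1\gamma)(\norm{v'-u}^2-\norm{v-u}^2)\le0$.
\end{proof}

Consider a step \eqref{eq:drs}. By (i),
\begin{equation}
\label{eq:step}
u=v+\gamma\nabla\phi_1(v),\qquad u^+=w+\gamma\nabla\phi_1(v).
\end{equation}
Since $2v-u=v-\gamma\nabla\phi_1(v)$, completing the square shows that $w$ is the unique minimizer of the strongly convex function
\[
Q_v(y):=\phi_1(v)+\sclr{\nabla\phi_1(v),y-v}+\frac1{2\gamma}\norm{y-v}^2+\phi_2(y).
\]
The minimal value $\LL:=Q_v(w)$ is the Douglas-Rachford envelope. It equals the augmented Lagrangian $\LL_{1/\gamma}(v,w,(v-u)/\gamma)$ computed in \cite{CMP}. As there, we write
\[
\DRS(u;\gamma):=(\LL,v,w,u^+).
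\]
This notation presupposes that one proximal point $v$ is selected for each pair $(u,\gamma)$. The selection is arbitrary.

\section{Analysis of the extended DRS algorithm}
\label{sec:algo}

\subsection{Algorithm}

Given $u$ and $\gamma$, let $(\LL,v,w,u^+)=\DRS(u;\gamma)$ and $(\LL^+,v^+,w^+,u^{++})=\DRS(u^+;\gamma)$. The stepsize is governed by a boundedness test and a decay test, with parameters $C,c,L>0$:
\begin{gather}
\norm{v-u}\le C,\tag{B}\label{eq:B}\\
\LL^+\le\LL-\frac{c}{(1+\gamma L)^2}\norm{w-v}^2
\quad\text{and}\quad\phi(w^+)\le\LL^+.\tag{D}\label{eq:D}
\end{gather}
Algorithm~\ref{algo} is \cite[Algorithm~5]{CMP}, written without its temporary variables. Its updates preserve the relation $c=\frac1{2\gamma}-L>0$. We denote the initial stepsize by $\gamma_0$.

\begin{algorithm}[ht]
\caption{The extended DRS algorithm of \cite{CMP}}
\label{algo}
\begin{algorithmic}[1]
\Require $u^{(0)}=\uinit\in L^\infty(0,T;\R^m)$ and $C,L,\gamma>0$ with $c:=\frac1{2\gamma}-L>0$
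\For{$k=0,1,2,\dots$}
\State \textbf{while} \eqref{eq:B} fails at $u=u^{(k)}$ \textbf{do} $(\gamma,c,L)\gets(\gamma/2,2c,2L)$
\State \textbf{while} \eqref{eq:D} fails at $u=u^{(k)}$ \textbf{do} $(\gamma,c,L)\gets(\gamma/2,2c,2L)$
\State $(\LL^{(k)},v^{(k)},w^{(k)},u^{(k+1)})\gets\DRS(u^{(k)};\gamma)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rema}
\label{rem:misprint}
In \cite{CMP}, the second half of \eqref{eq:D} is printed with $v^+$ in place of $w^+$. We take this to be a misprint, since the rule comes from \cite{TP}, where the letter $v$ denotes our $w$. Indeed $\phi(v^+)=Q_{v^+}(v^+)$, so the printed test passes only if $v^+=w^+$, and the loop could end only at an exact fixed point. Remark~\ref{rem:final} covers the literal reading as well.
\end{rema}

\subsection{An invariant set}

The $L^2$ bound below is the purpose of test \eqref{eq:B} in \cite[Lemma~3.2]{CMP}. The $L^\infty$ bound is needed only because $\nabla\ell_0$ may fail to be globally Lipschitz.

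\begin{lemm}
\label{lem:inv}
There exist $N$ and $M\ge R$ such that $S:=\{u\in\HH:\norm{u}\le N,\ \norm{u}_\infty\le M\}$ contains $\uinit$ and has the following property. Every step \eqref{eq:drs} with $u\in S$ and $\gamma\le\gamma_0$ satisfies $\norm{v}_\infty\le3M$, and it satisfies $u^+\in S$ if \eqref{eq:B} holds.
\end{lemm}

\begin{proof}
Let $N:=\max(\norm{\uinit},R\sqrt T+C)$. If $\norm u\le N$ and $\gamma\le\gamma_0$, testing the minimality of $v$ against $0$ gives $\norm{v-u}^2\le N^2+2\gamma_0(\phi_1(0)-\inf\phi_1)$. By Lemma~\ref{lem:G}, the function $z:=\nabla G(v)$ therefore satisfies $\norm z_\infty\le Z$, where $Z$ depends only on $N$, $\gamma_0$ and the data. Define
\[
b(r):=\gamma_0\Big(Z+\max_{|a|\le r}|\nabla\ell_0(a)|\Big),\qquad
\rho:=R+2b(R),\qquad
M:=\max\big(\norm{\uinit}_\infty,\,R+b(\rho)\big).
\]
Let $u\in S$. We argue at almost every fixed time $t$, omitted from the notation. By \eqref{eq:step}, $u=v+q$ and $u^+=w+q$, where $q=\gamma(\nabla\ell_0(v)+z)$ and $|w|\le R$. If $|v|\le\rho$, then $|u^+|\le R+b(\rho)\le M$. If $|v|>\rho$, the monotonicity of $\nabla\ell_0$ gives
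\[
q\cdot(w-v)\le\gamma(\nabla\ell_0(w)+z)\cdot(w-v)\le b(R)(R+|v|),
\]
whence
\[
|u^+|^2-|u|^2=|w|^2-|v|^2+2q\cdot(w-v)\le(R+|v|)(\rho-|v|)<0.
\]
Thus $\norm{u^+}_\infty\le M$, and $v=u+w-u^+$ yields $\norm v_\infty\le3M$. Under \eqref{eq:B}, we also have $\norm{u^+}\le\norm w+\norm{u-v}\le N$.
\end{proof}

The set $\mathcal B:=\{y\in\HH:\norm y_\infty\le3M\}$ is convex, bounded and contains $\dom\phi_2$. By Lemma~\ref{lem:G} and the local Lipschitz continuity of $\nabla\ell_0$, we can fix $\Lambda>0$ so large that
\begin{equation}
\label{eq:lip}
\norm{\nabla\phi_1(y)-\nabla\phi_1(y')}\le\Lambda\norm{y-y'}
\quad\text{and}\quad
\norm{\nabla\phi_1(y)}\le\Lambda C
\qquad\text{for all }y,y'\in\mathcal B.
\end{equation}
Integrating \eqref{eq:dir} along the segment from $v$ to $y$, we obtain, for $v\in\mathcal B$ and $y\in\dom\phi_2$,
\begin{equation}
\label{eq:sandwich}
\phi(y)+\frac{1-\gamma\Lambda}{2\gamma}\norm{y-v}^2
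\le Q_v(y)\le
\phi(y)+\frac{1+\gamma\Lambda}{2\gamma}\norm{y-v}^2.
\end{equation}

\subsection{Convergence of the residual}

The next lemma is a crude form of the sufficient decrease estimate of \cite[Thm.~4.1]{TP}, and starts from the same comparison $\LL^+\le Q_{v^+}(w)$. Since every failed test doubles $L$, sharp constants are not needed.

\begin{lemm}
\label{lem:tests}
Let $u\in S$, $\gamma\le\gamma_0$ and $c=\frac1{2\gamma}-L>0$. If $L\ge2\Lambda$, then \eqref{eq:B} and \eqref{eq:D} hold.
\end{lemm}

\begin{proof}
We have $\varepsilon:=\gamma\Lambda\le\frac14$. Since $v\in\mathcal B$, \eqref{eq:step} and \eqref{eq:lip} give $\norm{u-v}\le\varepsilon C$, so \eqref{eq:B} holds. By Lemma~\ref{lem:inv}, $u^+\in S$, and then $v^+\in\mathcal B$. The lower bound in \eqref{eq:sandwich} now gives $\phi(w^+)\le Q_{v^+}(w^+)=\LL^+$.

Applying \eqref{eq:step} to both steps, we get $w+\gamma\nabla\phi_1(v)=u^+=v^++\gamma\nabla\phi_1(v^+)$. Hence
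\[
\norm{w-v^+}\le\varepsilon\norm{v^+-v}\le\tfrac14\norm{w-v^+}+\varepsilon\norm{w-v},
\]
that is, $\norm{w-v^+}\le\frac43\varepsilon\norm{w-v}$. As $(1+\varepsilon)(\frac43\varepsilon)^2\le\varepsilon$, the two bounds in \eqref{eq:sandwich} yield
\[
\LL^+\le Q_{v^+}(w)\le\phi(w)+\frac{\varepsilon}{2\gamma}\norm{w-v}^2,
\qquad
\LL=Q_v(w)\ge\phi(w)+\frac{1-\varepsilon}{2\gamma}\norm{w-v}^2.
\]
Subtracting, $\LL-\LL^+\ge(\frac1{2\gamma}-\Lambda)\norm{w-v}^2\ge c\norm{w-v}^2$, and \eqref{eq:D} follows.
\end{proof}

\begin{prop}
\label{prop:res}
Algorithm~\ref{algo} halves $\gamma$ only finitely many times in total; in particular, all its while loops end. The points $v^{(k)}$ and $w^{(k)}$ lie in $\mathcal B$, and $\sum_k\norm{v^{(k)}-w^{(k)}}^2<\infty$.
\end{prop}

\begin{proof}
Suppose that $u^{(k)}\in S$, as is the case for $k=0$. By Lemma~\ref{lem:tests}, both loops of iteration $k$ end. Test \eqref{eq:B} holds after the first loop and, by Lemma~\ref{lem:prox}(ii), still holds after the second. Lemma~\ref{lem:inv} gives $v^{(k)},w^{(k)}\in\mathcal B$ and $u^{(k+1)}\in S$. By induction, this is true for all $k$.

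Each halving doubles $L$, and none occurs once $L\ge2\Lambda$. So $(\gamma,c,L)$ is constant from some iteration $k_0$ on. With $\sigma:=c/(1+\gamma L)^2>0$, test \eqref{eq:D} then implies
\[
\sigma\norm{v^{(k)}-w^{(k)}}^2\le\LL^{(k)}-\LL^{(k+1)}
\quad\text{and}\quad
\LL^{(k+1)}\ge\inf\phi>-\infty
\qquad(k\ge k_0).
\]
Summing over $k$ completes the proof.
\end{proof}

\section{Strong cluster points of the DRS method}
\label{sec:main}

In \cite[Thm.~4.9]{CMP}, the initial control is $1/2$-H\"older continuous on each interval $(\tau_j,\tau_{j+1})$. Such a control is bounded, so that theorem is a special case of the following one.

\begin{theo}
\label{thm:main}
Under Assumption~\ref{ass}, run Algorithm~\ref{algo} from any $\uinit\in L^\infty(0,T;\R^m)$. Then $(v^{(k)})$ and $(w^{(k)})$ share the same set of strong cluster points in $\HH$. This set is non-empty, consists of stationary points of Problem~\ref{pb:oc}, and contains every weak cluster point of either sequence.
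\end{theo}

\begin{proof}
By Proposition~\ref{prop:res}, $v^{(k)}-w^{(k)}\to0$. It therefore suffices to show that every subsequence of $(w^{(k)})$ has a further subsequence converging strongly to a stationary point.

Let $k$ be so large that $\gamma$ has reached its final value. Since $w^{(k)}$ minimizes $Q_{v^{(k)}}$ and $\ell_0$ is convex,
\[
\tfrac1\gamma(v^{(k)}-w^{(k)})-\nabla\phi_1(v^{(k)})\in\partial\phi_2(w^{(k)}),
\qquad
\nabla\phi_1(w^{(k)})-\nabla G(w^{(k)})\in\partial F_0(w^{(k)}).
\]
Adding these inclusions and using \eqref{eq:lip}, we find
\begin{equation}
\label{eq:PS}
\eta_k:=e_k-\nabla G(w^{(k)})\in\partial F(w^{(k)}),
\qquad\text{with}\quad
\norm{e_k}\le\big(\tfrac1\gamma+\Lambda\big)\norm{v^{(k)}-w^{(k)}}\to0.
\end{equation}
The sequence $(w^{(k)})$ is bounded. By Lemma~\ref{lem:G}, every subsequence has a further subsequence along which $\nabla G(w^{(k)})$, and hence $\eta_k$, converges strongly. By \eqref{eq:strong},
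\[
\alpha\norm{w^{(k)}-w^{(l)}}\le\norm{\eta_k-\eta_l},
\]
so along that subsequence $w^{(k)}$ is Cauchy, with a strong limit $\bar w$. As $\nabla G$ is continuous and the graph of $\partial F$ is closed, \eqref{eq:PS} gives $-\nabla G(\bar w)\in\partial F(\bar w)$. Consequently,
\[
\phi(y)-\phi(\bar w)\ge G(y)-G(\bar w)-\sclr{\nabla G(\bar w),y-\bar w}=o(\norm{y-\bar w}),
\]
which means that $0\in\hat\partial\phi(\bar w)$.
\end{proof}

\begin{rema}
\label{rem:final}
\begin{enumerate}
\item For almost every $t\in(\tau_j,\tau_{j+1})$, we have $w^{(k)}(t)=\prox{\gamma\psi_j}\big(v^{(k)}(t)-\gamma\nabla\phi_1(v^{(k)})(t)\big)$. Passing to the limit gives $-\nabla\phi_1(\bar w)(t)\in\partial\psi_j(\bar w(t))$, the pointwise form of stationarity stated in \cite[Lemma~4.3]{CMP}.
\item Suppose that the decay test is read as printed (Remark~\ref{rem:misprint}) and that the algorithm nevertheless produces an infinite sequence. As above, $u^{(k)}\in S$ for all $k$, and \eqref{eq:B} fails only finitely often. At an iteration $k\ge1$ where it does not fail, $u^{(k)}$ is a fixed point for the current stepsize, so all tests pass and nothing changes afterwards. Proposition~\ref{prop:res}, and with it the theorem, thus remains true.
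\item Two intermediate results of \cite{CMP} are bypassed and not recovered here: the abstract Theorem~3.7, which allows a nonconvex $\phi_2$, and the H\"older bound of Lemma~4.8, which yields uniformly convergent subsequences for H\"older initial data.
\end{enumerate}
\end{rema}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:G}}
\label{app:G}

Let $u$ and $u'$ range over a fixed bounded subset of $\HH$. The constants $K$, and those implicit in $O(\cdot)$, depend only on this set and on the data. In particular, $\int_0^T(1+|u|)\ddt\le K$. Put $H(x,u,p):=\ell_1(x)+p\cdot f(u,x)$, let $x=x[u]$, and define the costate $p$ by
\[
-\dot p=\nabla_xH(x,u,p),\qquad p(T)=\nabla g(x(T)).
\]
We show that $z[u]:=f_1(x)^\top p$ has the stated properties and is the gradient of $G$.

\medskip\noindent\textit{Step 1: bounds and compactness.}
We have $|\dot x|\le K(1+|u|)(1+|x|)$. By Gronwall's lemma, the unique maximal solution $x$ is defined on $[0,T]$ and $\norm x_\infty\le K$. It follows that $|p(T)|\le K$ and $|\dot p|\le K(1+|u|)(1+|p|)$, so the same holds for $p$. These inequalities then give $\norm{\dot x}+\norm{\dot p}\le K$. The pairs $(x,p)$ are thus uniformly bounded and equicontinuous. By the Arzel\`a-Ascoli theorem and the continuity of $f_1$, $z[u]$ stays in a compact subset of $C([0,T];\R^m)$.

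\medskip\noindent\textit{Step 2: Lipschitz continuity.}
Let $(x',p')$ correspond to $u'$, and set $(\delta u,\delta x,\delta p):=(u'-u,x'-x,p'-p)$. Both $f$ and $\nabla_xH$ are affine in $u$, with coefficients that are locally Lipschitz in $(x,p)$. Therefore
\begin{align*}
|\delta\dot x|&\le K(1+|u|)\,|\delta x|+K|\delta u|,&\delta x(0)&=0,\\
|\delta\dot p|&\le K(1+|u|)\,(|\delta x|+|\delta p|)+K|\delta u|,&|\delta p(T)|&\le K|\delta x(T)|.
\end{align*}
Gronwall's lemma, applied forward to $\delta x$ and then backward to $\delta p$, gives $\norm{\delta x}_\infty+\norm{\delta p}_\infty\le K\norm{\delta u}$. Hence $\norm{z[u']-z[u]}_\infty\le K\norm{\delta u}$.

\medskip\noindent\textit{Step 3: the gradient.}
Up to $O(\norm{\delta u}^2)$, the difference $g(x'(T))-g(x(T))$ equals $p(T)\cdot\delta x(T)=\int_0^T(p\cdot\delta\dot x+\dot p\cdot\delta x)\ddt$. Thus
\[
G(u')-G(u)=\int_0^T\big(H(x',u',p)-H(x,u,p)-\nabla_xH(x,u,p)\cdot\delta x\big)\ddt+O(\norm{\delta u}^2).
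\]
The integrand is the sum of
\begin{align*}
H(x',u',p)-H(x',u,p)&=z[u]\cdot\delta u+O(|\delta x|\,|\delta u|),\\
H(x',u,p)-H(x,u,p)-\nabla_xH(x,u,p)\cdot\delta x&=O\big((1+|u|)\,|\delta x|^2\big).
\end{align*}
By Step~2, $G(u')-G(u)=\sclr{z[u],\delta u}+O(\norm{\delta u}^2)$, so that $\nabla G(u)=z[u]$. \qed

\end{document}
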